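# Logarithmically Many Interventions Determine All Causal Effects in Sparse Discrete Models with a $k$-State Global Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse additive noise models with Gaussian confounding, a poly-logarithmic number of interventions identifies the effect of every subset of $n$ treatments. This paper shows that such savings are possible without any functional form. One hidden confounder acts on all variables through arbitrary mechanisms, and we bound its number of states by $k$. We first give a necessary and sufficient condition on the intervention targets for identifying all interventional distributions on a known graph.

Our main result concerns variables with $q$ values and an unknown graph of maximum degree $d$ with a known topological order. With high probability, $(k/\varepsilon)^C\log n$ random interventions, each sampled $n$ times, determine all $(q+1)^n$ interventional distributions to total variation error $\varepsilon$. The constant $C$ depends only on $d$ and $q$. We assume no positivity, no faithfulness and no separation between hidden states. For non-adaptive designs that work for all such models, both a polynomial factor in $k$ and the factor $\log n$ are necessary. The result extends, with polynomial sample complexity, to Gaussian confounders of fixed dimension that enter through log-Lipschitz mechanisms. If the order is unknown, $2^{O(k)}\log n$ interventions and $n^{O(k^2)}/\varepsilon^2$ samples suffice. All guarantees are statistical rather than computational.

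## 1 Introduction

A system with $n$ treatments has exponentially many joint interventions, and only a few can be run. Predicting the rest is especially difficult when a hidden variable, such as a disease subtype or a cell state, affects everything that is measured. Without restrictions on that variable or on the mechanisms, exponentially many experiments are needed.

Elahi, Ghasemi and Kocaoglu (2024) avoid this cost by restricting the mechanisms. In confounded additive noise models (ANMs) with Gaussian noise and bounded degree, they identify every average causal effect (ACE) from poly-logarithmically many random target sets and the joint intervention on all treatments. Additivity, however, forces every unit to respond to its parents in the same way. Their result also takes the exact distribution at every value of each target set as given.

Two examples in their paper suggest a different restriction. Their counterexample to nonparametric identification has a binary confounder. Their HEALTHCARE benchmark, which is not a Gaussian ANM, has discrete confounders. In both, the hidden variable is small, although it acts non-additively. We therefore ask whether a few random interventions determine all causal effects when the *size* of the confounder is limited and the mechanisms are arbitrary.

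One cannot answer this by recovering the confounder and adjusting for it, because its states need not be identifiable. We compare interventional distributions directly. Our contributions are the following.

- For a $k$-state confounder and a known graph, we characterize the families of targets that identify all interventional distributions (Theorem 1). For finite alphabets and bounded degree, $2^{O(k)}\log n$ interventions suffice even if the graph and its order are unknown (Theorem 2).
- For finite alphabets, bounded degree and a common order, we prove that two models that are close under a random intervention are close under every intervention (Theorem 3). The bound is polynomial in $k$ and independent of $n$.
- In the same setting, with the order known, $(k/\varepsilon)^C\log n$ interventions with $n$ samples each suffice to learn all interventional distributions (Theorem 4). This is the main result. It also covers low-dimensional continuous confounders with log-Lipschitz effects (Corollary 1).
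- For $d\ge2$ and large $n$, a non-adaptive design that works for all these models needs $\Omega(k^d\log n)$ interventions. Exact identification needs exponentially many in $k$ (Theorem 5).

## 2 Related Work

Saengkyongam and Silva (2020) identify joint effects from single-variable interventions in Gaussian ANMs. Jeunen et al. (2022) study the reverse direction. Elahi et al. (2024) allow treatments to affect one another and adapt the random designs of Kocaoglu et al. (2017). Kekić et al. (2025) replace additive noise with an additive outcome mechanism. Our design is of the kind used by Elahi et al., but neither model class contains the other. They allow high-dimensional confounding with additive effects, whereas we allow limited confounding with arbitrary effects.

The closest nonparametric result is due to Acharya et al. (2018). They learn all interventional distributions from $O(\log n)$ interventions when the graph is known and has bounded in-degree and bounded confounded components. They also show that components of size $\ell$ can require $\Omega(q^{\ell d-2}\log n)$ interventions. A global confounder puts all $n$ variables in one component, so their upper bound does not apply even when $k=2$.

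Another approach learns the confounder from observations. It was proposed for multiple causes by Wang and Blei (2019), and D'Amour (2019) showed that it needs further assumptions. Gordon et al. (2023) treat $k$-state confounders using a known sparse graph, separation between the states and a subroutine whose cost is exponential in $k$. Saha et al. (2026) recover a categorical confounder from conditionally independent views. We use interventions in place of such assumptions.

The fact that moments of order $2k-1$ determine a mixture of $k$ product distributions is known (Chen and Moitra, 2019; Gordon and Schulman, 2022). Kwon et al. (2023, 2024) prove versions for latent Markov decision processes, with bounds exponential in $k$. Theorems 1 and 2 use their telescoping idea. Our use of complex analysis to obtain polynomial bounds is inspired by population recovery (Moitra and Saks, 2013; De et al., 2016), where the mixture components are point masses seen through a known channel. Here the components are unknown causal models, and one intervention must be inferred from others. The reduction to $\log n$ interventions combines Maurey's sampling method (Pisier, 1981) with Lindeberg's replacement argument.

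## 3 Background

Let $G$ be a directed acyclic graph on $V=\{1,\dots,n\}$, with $n\ge2$. Unless stated otherwise, each $X_i$ takes values in $[q]=\{0,\dots,q-1\}$, with $q\ge2$.

**Definition 1.** A *globally confounded model* on $G$ draws a hidden variable $U\sim\pi$. Given $U=u$, it draws each $X_i$ from a kernel $p_{iu}(\cdot\mid x_{Pa(i)})$. It is a *$k$-state model* if $U$ takes at most $k$ values.

Equivalently, $X_i=f_i(X_{Pa(i)},U,E_i)$ with arbitrary $f_i$ and independent private noises $E_i$. Kernels may be deterministic and may ignore some parents. We write $p_{iu}(x)$ for $p_{iu}(x_i\mid x_{Pa(i)})$.

An *intervention* is a vector $a\in([q]\cup\{*\})^n$. It leaves the variables in $T(a)=\{i:a_i=*\}$ alone and sets every other $X_i$ to $a_i$. Its distribution is
$$P_a=\int P_{a,u}\,d\pi(u),\qquad P_{a,u}(x)=\prod_{i\in T(a)}p_{iu}(x)\prod_{i\notin T(a)}\mathbf 1\{x_i=a_i\}.$$
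An intervention thus specifies values as well as targets. We write $\|\cdot\|$ for the $\ell_1$ norm, so $\|P-P'\|$ is twice the total variation distance.

Knowing every $P_a$ within $\varepsilon$ gives every ACE on an outcome $g(X)\in[-1,1]$ within $\varepsilon$. This includes the additive outcome $Y=f_Y(X)+U_Y$ of Elahi et al., which may depend on all treatments, whenever $g(x)=\mathbb E[Y\mid do(x)]$ is so bounded and is supplied by the joint intervention. Indeed, $\mathbb E[Y\mid do(a)]=\sum_xP_a(x)g(x)$.

The next definition covers discrete and continuous confounders together.

**Definition 2.** A model has *confounding size* at most $k$ if there are $k$ values of $U$, called *representatives*, and a measurable assignment of a representative $v(u)$ to each $u$, such that
$$p_{iu}(x)\le(1+1/n)\,p_{i,v(u)}(x)\quad\text{for all }i,x.$$
The class $\mathfrak M(k)$ consists of the models of confounding size at most $k$ whose graph has maximum degree at most $d$ and only edges $i\to j$ with $i<j$.

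A $k$-state model has confounding size at most $k$. Now suppose that $U\in[-R,R]^b$ and the mechanisms are *$L$-log-Lipschitz*, meaning $p_{iu}\le e^{L\|u-v\|_\infty}p_{iv}$. The centers of a grid of side at most $1/(Ln)$ are then representatives, so the confounding size is at most $\lceil2RLn\rceil^b$.

Throughout, $d\ge1$ and $\varepsilon,\delta\in(0,1/2]$. The letters $C$ and $\theta$ denote positive constants that depend only on $d$ and $q$ and may change from line to line. The *random design* $\mu$ draws the coordinates of $a$ independently. It takes $a_i=*$ with probability $\alpha=1/(12d)$ and otherwise takes $a_i$ uniform in $[q]$.

## 4 Identifiability of Causal Effects under Global Confounding

### 4.1 Core Interventions for Exact Identification

A target set $S$ *covers* $A\subseteq V$ if $A\cap S=\emptyset$ and $Pa(A)\setminus A\subseteq S$.

**Theorem 1 (Necessary and sufficient condition).** Consider $k$-state models on a known graph $G$. The variables may take values in $[q]$, or may be real-valued with kernels that have densities with respect to $\sigma$-finite measures. The distributions $P(\cdot\mid do(x_S))$, for all $S\in\mathcal I$ and all $x_S$, identify all interventional distributions if and only if every nonempty $A$ with $|A|\le2k-1$ is covered by some $S\in\mathcal I$.

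For $k=1$, this is the condition that Elahi et al. place on the treatments. The theorem also explains their binary counterexample, in which neither the observational nor the joint regime covers $\{X_2,Y\}$.

The proof expands a product of $n$ kernels into terms that involve at most $2k-1$ kernels of the unknown state. Bounding the coefficients gives a finite-sample statement.

**Theorem 2 (Unknown graph and order).** Draw $\lceil C^k\log(n/\delta)\rceil$ interventions from $\mu$. With probability at least $1-\delta$, they identify all interventional distributions among $k$-state models of in-degree at most $d$, with graph and order unknown. On this event, $n^{Ck^2}\varepsilon^{-2}\log(1/\delta)$ samples from each suffice to estimate all $P_a$ within $\varepsilon$, with probability at least $1-\delta$.

These bounds are useful only for very small $k$, and say nothing useful about continuous confounders. The next subsection makes the dependence on $k$ polynomial and the total sample size nearly linear in $n$.

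### 4.2 A Randomized Algorithm for Learning All Causal Effects

**Theorem 3 (A random intervention controls every intervention).** Any two models in $\mathfrak M(k)$ satisfy
$$\max_a\|P_a-P'_a\|\le Ck^2\Big(\mathbb E_{a\sim\mu}\|P_a-P'_a\|\Big)^{\theta}.$$

Each fixed intervention has exponentially small probability under $\mu$, so reweighting would lose a factor exponential in $n$. The proof instead keeps each mechanism with probability $s$ and replaces the others by those of one hidden state. For small $s$, a suitable version of this thinned system can be simulated from the random design. On typical outcomes, the thinned law is a polynomial in $s$ that is bounded on a complex region independent of $n$. Analytic continuation then carries the comparison to $s=1$.

The right side of Theorem 3 still averages over exponentially many interventions. A union bound over all models would replace it by a sample of at least order $n$ interventions, because the models have that many parameters. We show that order $\log n$ is enough. The discrepancy between two models is controlled by averages of functions that each read only $\mathrm{poly}(k/\varepsilon)$ coordinates of $a$.

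**Algorithm 1.** The inputs are $k,d,q,\varepsilon,\delta$ and the order of the variables. Let $\eta=(\varepsilon/k)^{C_0}$ and $m=\lceil(k/\varepsilon)^C\log(n/\delta)\rceil$, for sufficiently large constants $C_0<C$.

1. Draw $a^1,\dots,a^m$ independently from $\mu$, and collect $n$ samples under each.
2. Define $\hat\rho(M,M')=\frac1m\sum_j\|P_{a^j}-P'_{a^j}\|$. Choose a maximal set $\mathcal C\subseteq\mathfrak M(k)$ whose members are more than $4\eta$ apart in $\hat\rho$.
3. For each ordered pair $M',M''\in\mathcal C$, form the set $\{(j,x):P'_{a^j}(x)>P''_{a^j}(x)\}$.
4. Return the $\hat M\in\mathcal C$ that minimizes the largest difference, over these sets, between predicted and observed frequency.

**Theorem 4 (Main theorem).** With probability at least $1-\delta$, the $\lceil(k/\varepsilon)^C\log(n/\delta)\rceil$ interventions drawn by Algorithm 1 have the following property. For every true model in $\mathfrak M(k)$, with probability at least $1-\delta$ over the samples,
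$$\max_a\|P_a-\hat P_a\|\le\varepsilon.$$

The maximum runs over all $(q+1)^n$ interventions. The algorithm is given the order but not the edges. It does not need to recover the edges or the hidden states, and neither has to be identifiable.

Since the bound is polynomial in $k$, the confounding size can grow polynomially in $n$.

**Corollary 1 (Gaussian confounder without additivity).** Keep the assumptions on the alphabet, degree and order. Let $U\sim\mathcal N(0,I_b)$ act through $L$-log-Lipschitz mechanisms, with $L\ge1$. Then $(bnL/\varepsilon)^{Cb}$ samples from non-adaptive interventions suffice to estimate all $P_a$ within $\varepsilon$, with probability at least $0.9$.

One example is a logistic mechanism with logits $f_i(x_i,x_{Pa(i)})+\langle\beta_i(x_i,x_{Pa(i)}),U\rangle$, where $f_i$ is arbitrary and $\|\beta_i\|_1\le L/2$. Such a confounder can change both the size and the sign of each direct effect.

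### 4.3 Lower Bounds

**Theorem 5.** Let $d\ge2$, $t=\lfloor\log_2k\rfloor+1$ and $n\ge2t(d+1)$. Suppose that any two $k$-state models in $\mathfrak M(k)$ that agree on $a^1,\dots,a^m$ satisfy $\max_a\|P_a-P'_a\|<2$. Then
$$m\ge q^{td-2}\log_{q+1}(n/2)\ge q^{-2}k^{d}\log_{q+1}(n/2).$$
If the interventions identify all $P_a$ exactly, the first inequality holds with $t=2k-1$, provided $n\ge2t(d+1)$ for this $t$.

The number of interventions in Theorem 4 is therefore optimal in $n$, and optimal in $k$ up to the value of the exponent. Exact identification is exponentially more expensive in $k$ than approximate identification.

## 5 Conclusion

In sparse discrete models with a known causal order, a bound on the size of a global confounder can replace additive noise. A logarithmic number of random interventions and a nearly linear number of samples then determine all causal effects, at a cost polynomial in the size of the confounder.

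The results have three limits. The exponent $C$ is large, and the estimators are not computationally efficient. Only Theorem 1 covers continuous observed variables. Finally, Theorem 4 needs the order, and without it we prove only the weaker bounds of Theorem 2.

## A Supplementary Material

### A.1 Standard Results

**(S1) Steinitz lemma** (Grinberg and Sevast'yanov, 1980). Vectors of norm at most $1$ in an $r$-dimensional normed space that sum to zero can be ordered so that every partial sum has norm at most $r$.

**(S2) Two-constants theorem** (Ransford, 1995, Section 4.3). Let $O\subset\mathbb C$ be bounded, open and convex. Let $I\subset O$ be a compact segment of positive length, and let $z_0\in O\setminus I$. There is $\omega\in(0,1)$ such that every bounded holomorphic $h$ on $O$ satisfies $|h(z_0)|\le(\sup_O|h|)^{1-\omega}(\max_I|h|)^\omega$.

**(S3) Connected sets** (Borgs et al., 2013). In a graph of maximum degree at most $\Delta$, a vertex lies in at most $(e\Delta)^{j-1}$ connected sets of size $j$.

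**(S4) Hellinger distance.** Let $\mathrm{hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Then $\|P-Q\|\le2\,\mathrm{hel}(P,Q)$. The affinity $\sum\sqrt{PQ}=1-\mathrm{hel}^2/2$ is multiplicative over independent factors. Suppose that $P$ and $Q$ are products of kernels in a common order, and that their $i$th kernels always satisfy $\mathrm{hel}^2\le w_i$. Summing out the variables in reverse order gives affinity at least $\prod_i(1-w_i/2)$. Hence $\mathrm{hel}^2(P,Q)\le\sum_iw_i$ (compare Daskalakis and Pan, 2017).

**(S5) Minimum distance estimation** (Devroye and Lugosi, 2001, Chapter 6). The rule in steps 3 and 4 of Algorithm 1, applied to a finite family of distributions, has $\ell_1$ error at most $3\gamma_1+4\gamma_2$. Here $\gamma_1$ is the error of the best member, and $\gamma_2$ is the largest deviation of an observed frequency from its expectation on the comparison sets.

When two models are compared, an *atom* is a hidden value of either one. We put the signed measure $c=\pi-\pi'$ on the disjoint union of the two sets of atoms. Then $|c|$ has mass $2$, and $P_a-P'_a=\int P_{a,u}\,dc(u)$.

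### A.2 Proof of Theorems 1 and 2

#### A.2.1 Proof of Sufficiency

Number the atoms $1,\dots,r$ with $r=2k$, and set $D_A(x)=\sum_uc_u\prod_{i\in A}p_{iu}(x)$. Fix $x$, a set $T\subseteq V$ and any ordering of $T$. For indeterminates $y_i$,
$$\prod_{i\in T}y_i=\prod_{i\in T}p_{i1}+\sum_{i_1\in T}\Big(\prod_{i<i_1}p_{i1}\Big)(y_{i_1}-p_{i_11})\prod_{i>i_1}y_i .$$
Expand the last product in the same way using atom $2$, and continue through atom $r$. Each term of the final remainder contains $\prod_{l=1}^r(y_{i_l}-p_{i_ll})$, which vanishes at $y_i=p_{iu}$ for every atom $u$. Substituting these values and summing against $c_u$ gives
$$D_T=\sum_{t=0}^{r-1}\ \sum_{i_1<\dots<i_t}\Big(\prod_{l=1}^{t+1}\prod_{i\in I_l}p_{il}\Big)\sum_uc_u\prod_{l=1}^t(p_{i_lu}-p_{i_ll}).\tag{1}$$
Here $I_1,\dots,I_{t+1}$ are the possibly empty intervals left when $i_1,\dots,i_t$ are removed from $T$. The inner sum is a linear combination of the $D_A$ with $A\subseteq\{i_1,\dots,i_t\}$.

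If $S$ covers $A$, then $X_A$ has density $\sum_u\pi_u\prod_{i\in A}p_{iu}(x)$ under $do(x_S)$. Two models that agree on $\mathcal I$ therefore have $D_A=0$ for all $|A|\le r-1$. By (1), $D_T=0$ for all $T$.

For real-valued variables, take densities with respect to the sums of the two models' dominating measures. Then $D_A(x)=0$ for every $x_{V\setminus A}$ and almost every $x_A$. By Fubini's theorem and (1), $D_T(x)=0$ for every $x_{V\setminus T}$ and almost every $x_T$. ∎

#### A.2.2 Proof of Necessity

Suppose that $A$ is not covered and has size $t$, with $1\le t\le2k-1$. Let $U=j/t$ with probability $2^{1-t}\binom tj$, where $0\le j\le t$ is even in the first model and odd in the second. Each law has at most $k$ atoms. The sum $\sum_j(-1)^j\binom tj j^l$ is zero for $l<t$ and nonzero for $l=t$. So the two laws share their moments below order $t$ and differ at order $t$.

Let every variable outside $A$ equal $0$. Call $i\in A$ *active* if it is not intervened on and all its parents outside $A$ equal $1$. Active variables are independent Bernoulli$(U)$, and the other untargeted variables of $A$ equal $0$.

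Under any intervention with target set in $\mathcal I$, the active set is deterministic and has at most $t-1$ members, so the models agree. Setting $Pa(A)\setminus A$ to $1$ activates all of $A$. The models then disagree on the probability that $X_A$ is all ones. ∎

#### A.2.3 Proof of Theorem 2

A pattern of symbols on at most $2k(2d+1)$ coordinates has $\mu$-probability at least $C^{-k}$, and there are at most $n^{Ck}$ such patterns. With probability at least $1-\delta$, all of them occur in the design.

Consider two models, possibly with different graphs and orders. For each $|A|\le r-1$ and each $x$, some intervention in the design leaves $A$ alone and sets its outside parents in both graphs according to $x$. Hence $|D_A(x)|\le\eta$, where $\eta$ is the largest disagreement, over the design, in the probability of an assignment to at most $r-1$ variables. Each inner sum in (1) is then at most $2^t\eta$ in absolute value.

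It remains to bound the coefficients. Put $\bar p_{iu}=\max(p_{iu},1/n)$ and $g_i=(\log\bar p_{iu}(x))_u\in[-\log n,0]^r$. Let $\bar g$ be the mean of the $g_i$ over a nonempty $T$. The ordering in (1) may depend on $x$. By (S1), we can choose it so that $\|\sum_{i\in I}(g_i-\bar g)\|_\infty\le2r\log n$ for every interval $I$. The logarithm of each coefficient is then at most
$$(|T|-t)\max_u\bar g_u+2r^2\log n\le|T|\max_u\bar g_u+(r+2r^2)\log n.$$
Therefore $|D_T(x)|\le n^{Ck^2}\eta\sum_u\prod_{i\in T}\bar p_{iu}(x)$. Summing over $x_T$ in the reverse topological order of each atom gives $\sum_{x_T}\prod_{i\in T}\bar p_{iu}\le(1+q/n)^n\le e^q$. Thus
$$\max_a\|P_a-P'_a\|\le n^{Ck^2}\eta.$$
Taking $\eta=0$ proves identification. For estimation, Hoeffding's inequality shows that the stated sample size gives all the relevant marginal probabilities within $\varepsilon n^{-Ck^2}/2$. Return any model in the class that matches the estimates to this accuracy. ∎

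### A.3 Proof of Theorem 3

A *system* consists of a signed measure $c$ on atoms with $|c|$ of mass at most $2$, kernels $p_{iu}(x_i\mid x_{<i})$, and $r$ representatives as in Definition 2. Write $P_u=\prod_ip_{iu}$. The *discrepancy* of the system is $D=\|\int P_u\,dc(u)\|$.

Given $J\subseteq V$ and a representative $v$, replace $p_{iu}$ by $p_{iv}$ for all atoms $u$ and all $i\notin J$. The result is a system with the same representatives. Denote its discrepancy by $D^{J,v}$.

**Lemma 1.** For each $\sigma\in(0,1/2]$ there are $C_\sigma\ge1$ and $\theta_\sigma\in(0,1/2]$ with the following property. Take any system and any partition of $V$ into blocks. Draw a uniform representative $v$ and an independent uniform $s\in[\sigma/2,\sigma]$. Let $J$ contain each block independently with probability $s$. Then
$$D\le C_\sigma r\,(\mathbb E D^{J,v})^{\theta_\sigma}.$$

*Proof.* Constants in this proof depend only on $\sigma$.

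*Step 1: a scalar inequality.* Put $\lambda=\sigma/4$ and
$$\Omega=\{z\in\mathbb C:\ \lambda<\operatorname{Re}z<2,\ \ |1-z|<(1-\lambda)^{\operatorname{Re}z/\lambda}\}.$$
This set is open, and it contains $[\sigma/2,1]$ by Bernoulli's inequality. Let $O\subseteq\Omega$ be a convex open neighborhood of that segment. We claim that
$$|1+zy|\le(1+\lambda y)^{\operatorname{Re}z/\lambda}\qquad(z\in\Omega,\ y\ge-1).\tag{2}$$
Let $\kappa=2\operatorname{Re}z/\lambda>2$. Since $|1+zy|^2=1+\kappa\lambda y+|z|^2y^2$, the claim for $y\ne0$ is
$$|z|^2\le\frac{(1+\lambda y)^\kappa-1-\kappa\lambda y}{y^2}=\kappa(\kappa-1)\lambda^2\int_0^1(1-t)(1+t\lambda y)^{\kappa-2}\,dt.$$
The right side is nondecreasing in $y$. At $y=-1$ the inequality holds by the definition of $\Omega$. This proves (2).

*Step 2: typical outcomes.* For a block $B$, let $p_{Bu}=\prod_{i\in B}p_{iu}$. Define
$$Q^z_{uv}=\prod_B\big((1-z)p_{Bv}+zp_{Bu}\big).$$
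For real $s\in[0,1]$, $Q^s_{uv}$ is the average over $J$ of the law of atom $u$ in the modified system. In particular it is a probability distribution. For $K\ge1$, let
$$E_v=\{x:\ P_v(x)>0\text{ and }Q^\lambda_{wv}(x)\le KP_v(x)\text{ for every representative }w\}.$$
Markov's inequality gives $P_v(E_v^c)\le r/K$. If $w$ represents $u$, then $P_u\le eP_w$ and $Q^\lambda_{uv}\le eQ^\lambda_{wv}$. Apply (2) to each block with $y=p_{Bu}/p_{Bv}-1$, and multiply. For every atom $u$, every $x\in E_v$ and every $z\in O$,
$$\frac{|Q^z_{uv}(x)|}{P_v(x)}\le\Big(\frac{Q^\lambda_{uv}(x)}{P_v(x)}\Big)^{\operatorname{Re}z/\lambda}\le(eK)^{2/\lambda}.\tag{3}$$

*Step 3: continuation.* Let $F=\int P_u\,dc(u)$, and consider the polynomial
$$h_v(z)=\sum_{x\in E_v}\operatorname{sign}F(x)\int Q^z_{uv}(x)\,dc(u).$$
It satisfies $h_v(1)=\sum_{E_v}|F|$. By (3), $|h_v|\le H:=2(eK)^{2/\lambda}$ on $O$. The average of $|h_v|$ over $I=[\sigma/2,\sigma]$ is at most $\eta_v:=\mathbb E[D^{J,v}\mid v]$.

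Cauchy's estimate gives $|h_v'|\le CH$ on $I$. So $|h_v|$ is at least half its maximum over $I$ on a subinterval of length at least $\max_I|h_v|/(CH)$. It follows that $\max_I|h_v|^2\le CH\eta_v$. Now (S2) gives $h_v(1)\le CH\eta_v^{\omega/2}$.

Every $P_u$ gives mass at most $er/K$ to the complement of $\bigcup_vE_v$. Put $\eta=\mathbb ED^{J,v}$. Summing over $v$ and using concavity,
$$D\le Cr\big(K^{-1}+K^{2/\lambda}\eta^{\omega/2}\big).$$
For $0<\eta<1$, choose $K=\eta^{-\theta_\sigma}$ with $\theta_\sigma=\omega/(2+4/\lambda)$. For $\eta=0$, let $K\to\infty$. For $\eta\ge1$, use $D\le2$. ∎

*Proof of Theorem 3.* Fix an intervention $a^\circ$. In every atom, replace the kernel of each $i\notin T(a^\circ)$ by the point mass at $a_i^\circ$. This gives a system with $2k$ representatives and discrepancy $\|P_{a^\circ}-P'_{a^\circ}\|$.

*Thinning.* List the parents of $i$ in the union of the two graphs as $j_1(i),\dots,j_{2d}(i)$, filling unused positions with $i$. Put $j_0(i)=i$ and $\sigma=\alpha/((2d+1)q)$. Apply Lemma 1 successively for $l=0,\dots,2d$, using the level sets of $j_l$ as blocks at stage $l$. By Jensen's inequality and $\sum_l\theta_\sigma^l\le2$,
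$$\|P_{a^\circ}-P'_{a^\circ}\|\le Ck^2(\mathbb ED_{\rm final})^\theta,\qquad\theta=\theta_\sigma^{2d+1}.\tag{4}$$

Condition on the representatives $v_l$ and rates $s_l$ of all stages. The remaining randomness consists of independent bits $\zeta_j^l\sim\mathrm{Bernoulli}(s_l)$ for $j\in V$, where $\zeta^l_j=1$ keeps the block $\{i:j_l(i)=j\}$. Write $\zeta_j=(\zeta_j^l)_l$.

Say that $i$ *survives* if $i\in T(a^\circ)$ and $\zeta^l_{j_l(i)}=1$ for all $l$. A survivor uses its original kernel $p_{iu}$. Any other variable uses a kernel that does not depend on $u$. Which kernel $i$ uses is determined by $\zeta_1,\dots,\zeta_i$.

Say that $j$ is *flagged* if $\zeta_j\ne0$. This has probability at most $(2d+1)\sigma=\alpha/q$. Every survivor is flagged, and so is every parent of a survivor.

*Simulation.* We construct a Markov kernel, not depending on $u$, that turns a draw $(a,\tilde x)\sim\mu(a)P_{a,u}(\tilde x)$ into a draw $(\zeta,x)$ from atom $u$ of the final system.

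In the final system, generate the pairs $(\zeta_i,x_i)$ in order. Given the earlier pairs, classify the outcome at $i$ as follows:

- type $*$, if $i$ survives;
- type $y\in[q]$, if $i$ is flagged, does not survive, and $x_i=y$;
- *free*, if $i$ is not flagged.

The conditional probability $t_\tau$ of a type $\tau\in[q]\cup\{*\}$ does not depend on $u$. It satisfies $t_\tau\le\alpha/q\le\mu_\tau$, where $\mu_\tau$ is the probability that $a_i=\tau$. The conditional law of $(\zeta_i,x_i)$ given the type also does not depend on $u$, with one exception. For type $*$, the value $x_i$ is drawn from $p_{iu}$, independently of $\zeta_i$.

The simulator proceeds in the same order. At step $i$, it declares the type to be $a_i$ with probability $t_{a_i}/\mu_{a_i}$, and free otherwise. It draws $(\zeta_i,x_i)$ from the conditional law for that type, except that for type $*$ it sets $x_i=\tilde x_i$.

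Since $a_i$ is independent of the past, each type has the correct conditional probability. Every flagged variable has $x_i=\tilde x_i$. If $i$ has type $*$, then $a_i=*$ and all its parents are flagged. So $\tilde x_i$ has conditional law $p_{iu}(\cdot\mid\tilde x_{Pa(i)})=p_{iu}(\cdot\mid x_{Pa(i)})$, as required.

A Markov kernel does not increase the $\ell_1$ norm of a signed measure. Integrating over $c$ gives $\mathbb E_\zeta D_{\rm final}\le\mathbb E_{a\sim\mu}\|P_a-P'_a\|$. Substituting this into (4) completes the proof. ∎

### A.4 Reduction to Logarithmically Many Interventions

We first show that two weakly informative observations have nearly additive effects on a smooth measure of discrepancy.

Fix at most $r$ atoms, where $r\ge2$, with $\sum_u|c_u|\le2$. An *observation* $F$ assigns a distribution $Q_{uF}$ on a finite set to each atom. It has *weight* $w_F$ if $\mathrm{hel}^2(Q_{uF},Q_{u'F})\le w_F$ for all $u,u'$. For a multiset $\mathcal J$ of observations, put $Q_{u\mathcal J}=\bigotimes_{F\in\mathcal J}Q_{uF}$ and
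$$\Psi(\mathcal J)=\sum_x\phi\big((c_uQ_{u\mathcal J}(x))_u\big),\qquad\phi(y)=\frac{(\sum_uy_u)^2}{\sum_u|y_u|},\quad\phi(0)=0.$$
The function $\phi$ is positively homogeneous of degree one and $3$-Lipschitz in $\ell_1$. Also $0\le\Psi\le2$.

**Lemma 2.** Let $L_r=2^{17}r^6$. For any multisets $\mathcal J$ and $\mathcal A$,
$$\Big|\Psi(\mathcal J+\mathcal A)-\Psi(\mathcal J)-\sum_{F\in\mathcal A}\big(\Psi(\mathcal J+F)-\Psi(\mathcal J)\big)\Big|\le L_r\Big(\sum_{F\in\mathcal A}w_F\Big)^2 .$$

*Proof.* By telescoping, it suffices to prove for all $\mathcal J,F,F'$ that
$$|\Psi(\mathcal J+F+F')-\Psi(\mathcal J+F)-\Psi(\mathcal J+F')+\Psi(\mathcal J)|\le L_rw_Fw_{F'}.\tag{5}$$
Let $\bar Q$ be the average of the $Q_{uF}$. View $Z_u=Q_{uF}/\bar Q$ as a random variable under $\bar Q$. Then $0\le Z_u\le r$ and $\mathbb EZ_u=1$. By convexity of $\mathrm{hel}^2$,
$$\mathbb E(Z_u-1)^2\le(\sqrt r+1)^2\,\mathrm{hel}^2(Q_{uF},\bar Q)\le4rw_F.$$
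So $\mathbb E\|Z-\mathbf 1\|_\infty^2\le4r^2w_F$. Define $Z'$ from $F'$ in the same way, independently of $Z$.

Fix $x$, put $y_u=c_uQ_{u\mathcal J}(x)$, and let
$$f(z,z')=\frac{(\sum_uy_uz_uz'_u)^2}{\sum_u|y_u|z_uz'_u},$$
with $0/0=0$. Let $\mathcal D$ be the union of the real cube with coordinates in $[0,r]$ and the complex polydisc $\|z-\mathbf 1\|_\infty\le1/2$. On $\mathcal D^2$, every nonzero $z_uz'_u$ has argument at most $\pi/3$ in absolute value. The denominator therefore has modulus at least $\frac12\sum_u|y_uz_uz'_u|$. Hence $|f|\le2r^2\|y\|$, and $f$ is holomorphic on the polydisc in each argument.

For a function $g$ on $\mathcal D$, define
$$Rg(z)=g(z)-g(\mathbf 1)-\nabla g(\mathbf 1)\cdot(z-\mathbf 1).$$
Suppose that $|g|\le H$ and that $g$ is holomorphic on the polydisc. Write $t=\|z-\mathbf 1\|_\infty$. Cauchy's estimates give $|Rg|\le H\sum_{j\ge2}(2t)^j\le8Ht^2$ when $t\le1/4$. When $t>1/4$, they give $|Rg|\le2H+2Ht\le40Ht^2$. Applying this bound in $z$ and then in $z'$ yields
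$$|R_{z'}R_zf|\le3200\,r^2\|y\|\,\|z-\mathbf 1\|_\infty^2\,\|z'-\mathbf 1\|_\infty^2 .$$
The linear terms have mean zero at $(Z,Z')$, so
$$\mathbb E\,R_{z'}R_zf(Z,Z')=\mathbb E\big[f(Z,Z')-f(Z,\mathbf 1)-f(\mathbf 1,Z')+f(\mathbf 1,\mathbf 1)\big].$$
By homogeneity of $\phi$, the sum of the right side over $x$ is the second difference in (5). Since $\sum_x\|y\|\le2$, its absolute value is at most $102400\,r^6w_Fw_{F'}$. ∎

**Lemma 3.** Let $r\ge2$ and $\eta\in(0,1/2]$. Draw $m\ge(r/\eta)^C\log(n/\delta)$ interventions from $\mu$, and let $\hat{\mathbb E}$ denote the average over them. With probability at least $1-\delta$, the following holds for all pairs of models that have maximum degree at most $d$, respect the order, and have at most $r$ states in total:
$$\hat{\mathbb E}\|P_a-P'_a\|\le\eta\quad\Longrightarrow\quad\mathbb E_\mu\|P_a-P'_a\|\le4\sqrt\eta.$$

*Proof.* We write $\mathrm{poly}$ for any quantity bounded by $(r/\eta)^C$. Fix two models and let $N(a)=\|P_a-P'_a\|$. Let $\Gamma$ be the undirected union of their graphs, which has maximum degree at most $2d$. The two events imposed on the design below do not depend on the models.

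*Groups.* Let $w_i(u,u')$ be the largest value of $\mathrm{hel}^2$ between the kernels $p_{iu}$ and $p_{iu'}$, over assignments to the neighbors of $i$ in $\Gamma$. Put $W(u,u')=\sum_iw_i(u,u')$. Then $\sqrt W$ is a pseudometric. Let $\Lambda=C_1r^2/\eta$ for a large constant $C_1$. Join two atoms when $W\le\Lambda$, and call the connected components *groups*. Within a group $W\le r^2\Lambda$, and between groups $W>\Lambda$.

*Cells.* Let $\ell=\lceil\log_2(16r^2\Lambda/\eta^2)\rceil$. A *cell* $F$ is a connected set of at most $\ell$ vertices of $\Gamma$, together with an assignment to its outside neighbors. An intervention *shows* $F$ if it leaves the set alone and imposes that assignment. In that case, given $u$, the variables of the cell have a law $Q_{uF}$ that does not depend on the rest of the intervention.

Let $\mathcal J(a)$ be the set of cells shown by $a$. These correspond to the components of $\Gamma[T(a)]$ of size at most $\ell$. Given $u$, distinct components are independent. For a group $g$, define
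$$N_g(a)=\Big\|\sum_{u\in g}c_uQ_{u\mathcal J(a)}\Big\|,$$
and let $\Psi_g(a)$ be $\Psi(\mathcal J(a))$ computed with the atoms of $g$. The definition of $\phi$ and the Cauchy–Schwarz inequality give
$$\Psi_g\le N_g,\qquad\sum_gN_g\le\Big(2\sum_g\Psi_g\Big)^{1/2}.\tag{6}$$

*Step 1: large components are negligible under $\mu$.* By (S3), a vertex lies in a component of size greater than $\ell$ with probability at most $(2ed)^\ell\alpha^{\ell+1}\le2^{-\ell}$. In each group, replace the law of the large components under every atom by their law under one fixed atom of that group. By (S4) and Jensen's inequality, the expected $\ell_1$ change for each atom is at most $2(r^2\Lambda2^{-\ell})^{1/2}\le\eta/2$. After this replacement, the contribution of group $g$ has norm $N_g$. Thus
$$\mathbb E_\mu N\le\sum_g\mathbb E_\mu N_g+\eta.\tag{7}$$

*Step 2: the design separates the groups.* Real numbers $f_g$ satisfy $\sum_g|f_g|\le|\sum_gf_g|+2\sum_{g<g'}|f_gf_{g'}|^{1/2}$, as one sees by isolating the largest $|f_g|$. Apply this pointwise to the contributions of the groups. Since $|c_u|\le1$ and marginalization does not increase $N$,
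$$\sum_gN_g(a)\le N(a)+2\sum_{\{u,u'\}}\sum_x\sqrt{Q_{u\mathcal J(a)}(x)\,Q_{u'\mathcal J(a)}(x)},$$
where $u$ and $u'$ lie in different groups.

Fix such a pair, and drop it from the notation. Let $I_i$ indicate that $a$ shows the cell $\{i\}$ with a chosen assignment attaining $w_i$. Put $S=\sum_iw_iI_i$. The affinity above is at most $e^{-S/2}$. We have $\mathbb E_\mu S\ge p_0W$, where $p_0=\alpha((1-\alpha)/q)^{2d}$. Indicators at distance greater than two in $\Gamma$ are independent, and $w_i\le2$. Hence $\operatorname{Var}_\mu S\le CW$.

By Hoeffding's inequality, with probability at least $1-\delta/2$, every pattern on at most $4d+2$ coordinates has design frequency within $1/\Lambda$ of its probability. On this event, expanding the square and using $W>\Lambda$ gives
$$\hat{\mathbb E}(S-\mathbb E_\mu S)^2\le CW+3W^2/\Lambda\le CW^2/\Lambda.$$
Chebyshev's inequality now yields $\hat{\mathbb E}e^{-S/2}\le C/\Lambda+e^{-p_0\Lambda/4}\le C/\Lambda$. For $C_1$ large enough,
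$$\sum_g\hat{\mathbb E}N_g\le\hat{\mathbb E}N+\eta.\tag{8}$$

*Step 3: each $\Psi_g$ is close to an average of simple functions.* Fix $g$, and let $\mathcal F$ be the set of all cells. Each vertex lies in at most $\ell(2ed)^\ell q^{2d\ell}=\mathrm{poly}$ cells, so $|\mathcal F|\le n\cdot\mathrm{poly}$. By (S4), a valid weight for a cell is
$$w_F=\frac1{|\mathcal F|}+\sum_{i\in F}\max_{u,u'\in g}w_i(u,u').$$
These weights sum to at most $W_1:=1+r^4\Lambda\,\ell(2ed)^\ell q^{2d\ell}=\mathrm{poly}$.

Put $\xi=\eta/(5r)$ and $\tau=\xi/(13L_r(W_1+1))$. Retain every cell of weight greater than $\tau$, with multiplicity one. Pack the other cells into at most $W_1/\tau+1$ bins, each of total weight at most $2\tau$.

Let $\nu_F=\lceil2\tau/w_F\rceil$. Independently in each bin, retain at most one cell, choosing $F$ with probability $1/\nu_F$ and giving it multiplicity $\nu_F$. These probabilities sum to at most one, and $\nu_Fw_F\le3\tau$. The selection does not depend on $a$. Let $\tilde{\mathcal J}(a)$ be the multiset of retained cells that $a$ shows.

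Fix $a$, and replace the bins by their selections one at a time. Conditionally on the other bins, the linear term in Lemma 2 has the same expectation before and after a replacement. The two remainders total at most $L_r(4+9)\tau^2$. Therefore
$$\big|\Psi_g(a)-\mathbb E\,\Psi(\tilde{\mathcal J}(a))\big|\le13L_r\tau^2(W_1/\tau+1)\le\xi\qquad\text{for every }a.$$

Each function $a\mapsto\Psi(\tilde{\mathcal J}(a))$ is specified by the numbers $c_u$ and a list of at most $2W_1/\tau+1=\mathrm{poly}$ entries. An entry consists of:

- a pattern on at most $(2d+1)\ell$ coordinates, which determines when the cell is shown;
- a multiplicity of at most $2|\mathcal F|+1\le n\cdot\mathrm{poly}$;
- at most $r$ probability vectors of length at most $q^\ell=\mathrm{poly}$.

Round the probability vectors to a grid in the simplex, and round the $c_u$ toward zero, with accuracy $1/(n\cdot\mathrm{poly})$. The $\ell_1$ distance is subadditive over products and $\phi$ is $3$-Lipschitz. So this accuracy can be chosen to change the function by at most $\xi$ everywhere.

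Let $\mathcal H$ be the family of all functions with a rounded description of this form. It does not depend on the models, its members take values in $[0,2]$, and $\log|\mathcal H|\le\mathrm{poly}\cdot\log n$. Every $\Psi_g$ is uniformly within $2\xi$ of a convex combination of its members.

By Hoeffding's inequality, with probability at least $1-\delta/2$, all $h\in\mathcal H$ satisfy $|\mathbb E_\mu h-\hat{\mathbb E}h|\le\xi$. On this event $|\mathbb E_\mu\Psi_g-\hat{\mathbb E}\Psi_g|\le5\xi$, and so
$$\sum_g\mathbb E_\mu\Psi_g\le\sum_g\hat{\mathbb E}\Psi_g+\eta.\tag{9}$$

*Conclusion.* Suppose that $\hat{\mathbb E}N\le\eta$. Then (6), (8) and (9) give $\sum_g\mathbb E_\mu\Psi_g\le3\eta$. By (6), (7) and Jensen's inequality, $\mathbb E_\mu N\le\sqrt{6\eta}+\eta\le4\sqrt\eta$. ∎

### A.5 Proof of Theorem 4 and Corollary 1

Write $\rho(M,M')=\mathbb E_\mu\|P_a-P'_a\|$, and let $k'=\lceil4e^2k/\eta^2\rceil$. Take $C_0$ large enough that $18\eta\le1/2$. Assume the event of Lemma 3 with $r=2k'$ and with $18\eta$ in place of $\eta$. For $C$ large enough, it has probability at least $1-\delta$.

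*Finite approximation.* Given $M\in\mathfrak M(k)$, draw $k'$ independent values of $U$, and let $M^\circ$ be their uniform mixture. Let $\pi_v$ be the mass of the values represented by $v$. Since $P_{a,u}\le eP_{a,v(u)}$, every $a$ satisfies
$$\mathbb E\|P_a-P^\circ_a\|\le\sum_x\Big(\frac1{k'}\int P_{a,u}(x)^2\,d\pi(u)\Big)^{1/2}\le\frac e{\sqrt{k'}}\sum_v\sqrt{\pi_v}\le e\sqrt{\frac k{k'}}\le\frac\eta2 .$$
Hence some choice of $M^\circ$ satisfies $\rho(M,M^\circ)+\hat\rho(M,M^\circ)\le\eta$.

*Estimation on the design.* Round every conditional probability vector of $M^\circ$ to $\ell_1$ accuracy $\eta/n$. This changes each $P_a^\circ$ by at most $\eta$. There are at most $(n+1)^{dn}$ graphs, and at most $nk'q^d$ vectors per model. So $\mathfrak M(k)$ is covered by $\exp(Cnk'\log(n/\eta))$ balls of $\hat\rho$-radius $2\eta$. Each ball contains at most one member of $\mathcal C$, which bounds $|\mathcal C|$.

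Identify a model with the distribution $(j,x)\mapsto P_{a^j}(x)/m$, so that $\hat\rho$ is an $\ell_1$ distance. The $mn$ samples are independent, and $mn\ge\eta^{-2}\log(2|\mathcal C|^2/\delta)$ when the exponent in $m$ is large enough. By Hoeffding's inequality, with probability at least $1-\delta$, the frequency of every comparison set is within $\eta$ of its expectation. By maximality, some member of $\mathcal C$ is within $4\eta$ of the true model $M$. Then (S5) gives $\hat\rho(M,\hat M)\le16\eta$.

*Transfer to all interventions.* The finite approximations of $M$ and $\hat M$ satisfy $\hat\rho(M^\circ,\hat M^\circ)\le18\eta$. Lemma 3 gives
$$\rho(M,\hat M)\le4\sqrt{18\eta}+2\eta\le19\sqrt\eta.$$
Both $M$ and $\hat M$ lie in $\mathfrak M(k)$, so Theorem 3 gives
$$\max_a\|P_a-\hat P_a\|\le Ck^2(19\sqrt\eta)^\theta.$$
This is at most $\varepsilon$ for $C_0$ large enough, because $k/\varepsilon\ge2$. The constant $C_0$ is chosen first, and the exponent in $m$ afterwards. ∎

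*Proof of Corollary 1.* Let $R=C_2bnL/\varepsilon$ with $C_2\ge2$, and condition $U$ on the cube $[-R,R]^b$. The conditioned model has confounding size at most $\lceil2RLn\rceil^b\le R^{2b}$. Theorem 4, with accuracy $\varepsilon/2$ and $\delta=0.01$, uses at most $R^{Cb}$ samples, where $C$ does not depend on $C_2$.

The probability that some sampled unit has its confounder outside the cube is at most $2bR^{Cb}e^{-R^2/2}$. Given that none does, the samples come from the conditioned model. Conditioning changes each $P_a$ by at most $4be^{-R^2/2}$. Since $b\le R$ and $1/\varepsilon\le R$, these two bounds are at most $0.01$ and $\varepsilon/2$ for $C_2$ large enough. ∎

### A.6 Proof of Theorem 5

The construction is in the spirit of the covering lower bound of Acharya et al. (2018). Let $A$ be the last $t$ variables. Choose any set $B$ of $td$ other variables and any $y\in[q]^B$. Give each $i\in A$ its own $d$ parents in $B$. Let each $j\in B$ equal $y_j+1 \bmod q$, and let the variables outside $A\cup B$ equal $0$.

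Let $U$ be uniform on the strings in $\{0,1\}^A$ of even weight in the first model, and of odd weight in the second. Each model has $2^{t-1}\le k$ states. For $i\in A$, set $X_i=U_i$ if its parents agree with $y$, and $X_i=0$ otherwise.

An intervention that leaves $A$ alone and sets $B$ to $y$ reveals the parity of $U$, so the two distributions are at distance $2$. Any other intervention reveals a fixed set of at most $t-1$ bits, which are uniform in both models. The design must therefore contain, for every $B$ and $y$, an intervention that sets $B$ to $y$.

Fix $td-2$ variables outside $A$ and an assignment to them. Consider the interventions of the design that impose this assignment. At least $n/2$ other variables remain outside $A$. For any two of them, one of these interventions sets the first to $0$ and the second to $1$. The remaining variables thus have distinct columns over an alphabet of size $q+1$, which requires at least $\log_{q+1}(n/2)$ interventions. The $q^{td-2}$ assignments give disjoint sets of interventions, and $q^t\ge k$. This proves the first statement.

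For exact identification, take $t=2k-1$ and the two laws of $U$ from Section A.2.2. Let $X_i$ be Bernoulli$(U)$ when its parents agree with $y$, and $0$ otherwise. The models again differ exactly when $A$ is left alone and $B$ is set to $y$. The same count applies. ∎
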